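# Shifts and Velocity Correlations of Individual Energy Levels in All Three Dyson Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain exact Fredholm determinant formulas for the parametric statistics of individual levels with orthogonal and symplectic symmetry, extending the unitary result of Smolyarenko and Simons. At the band centre of the Lorentzian ensembles, which are the Cayley transforms of Dyson's circular ensembles, we find the limiting distribution of level shifts. The perturbation $V$ preserves the symmetry and may have any rank, provided the traces $\operatorname{tr}V^k$ converge. For weak extended perturbations we also find the intra-level velocity correlator. For perturbations of fixed finite rank, the level shift formula is proved at the band centre of the Gaussian ensembles as well.

---

The response of a chaotic or disordered quantum system to an external field is commonly modelled by adding a fixed matrix $V$ to a random Hamiltonian $H$. On the scale of the level spacing, the resulting statistics are expected to be universal within each symmetry class [1]. Two-point parametric density correlations have been computed in all three Dyson classes, for both extended and local perturbations [1,2]. These functions do not record which new level descends from which old one. They therefore give neither the distribution $p(\omega)$ of the shift of a given level nor the autocorrelation $c(x)$ of its velocity.

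Smolyarenko and Simons [3] expressed both quantities through a Fredholm determinant on $[-1,1]$. Their derivation starts from the determinantal form of the many-point parametric correlations, and for this reason it stops at the unitary class. Other work has treated the joint law of the old and new spectra for rank one [4], and spectral shift statistics for finite rank [5]. In the equivalent language of Dyson's Brownian motion, a tagged level in the unitary class is known to have logarithmic variance and a Gaussian limit at long times [6,7], and there are hydrodynamic predictions for general $\beta$ [8]. We know of no published counterpart of the formulas of Ref. [3] for orthogonal or symplectic symmetry.

In this letter we derive these counterparts, by a method that needs no many-point correlation functions. Let $\beta=2\theta\in\{1,2,4\}$, and let $H$ be an $N\times N$ real, complex or quaternion Hermitian matrix with the Lorentzian density [9]

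$$P(H)\propto\det(1+H^2)^{-\theta(N-1)-1}. \tag{1}$$

Kramers doublets are counted once, also in traces and determinants. The mean spacing at the band centre is $\Delta=\pi/N$. Let $V=V_N$ be deterministic and of the same symmetry class, and assume that $\operatorname{tr}V^k$ converges for each $k\ge1$. Equivalently, the limit

$$\mathcal D(q)=e^{i\pi\omega q}\lim_{N\to\infty}\det(1-iqV) \tag{2}$$

exists locally uniformly in $q\in\mathbb C$. Write $\epsilon_i$ and $\epsilon_i'$ for the increasingly ordered levels of $H$ and $H+V$, in units of $\Delta$. For fixed real $E$ and $\omega$, put

$$Q=\#\{i:\epsilon_i\le E\}-\#\{i:\epsilon_i'\le E+\omega\}. \tag{3}$$

**Theorem.** *(a) As $N\to\infty$, $\langle e^{i\phi Q}\rangle$ converges to*

$$Z(\omega;\phi)=\begin{cases}\det(1+\mathcal K_1+\mathcal L)\,\det(1+\mathcal K_1)^{-1/2},&\beta=1,\\ \det(1+\mathcal K_2),&\beta=2,\\ \det(1+\mathcal K_4)^{1/2},&\beta=4,\end{cases} \tag{4}$$

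*with the scalar kernels (10)–(12) on $(-1,1)$. The roots are principal near $\phi=0$, and $Z$ continues analytically along the real $\phi$ axis.*

*(b) For every integer $m$, in the sense of vague convergence in $(E,\omega)$,*

$$\Big\langle\sum_i\delta(E-\epsilon_i)\,\delta(\epsilon'_{i+m}-\epsilon_i-\omega)\Big\rangle\to p_m(\omega)=\partial_\omega^2G_m(\omega), \tag{5}$$

$$G_m(\omega)=\int_0^{2\pi}\frac{d\phi}{2\pi}\,\frac{1-\operatorname{Re}[e^{im\phi}Z(\omega;\phi)]}{4\sin^2(\phi/2)}. \tag{6}$$

*The derivative is distributional, and each $p_m$ is a probability measure. The level shift distribution is $p=p_0$.*

*(c) Suppose that $\|V\|\to0$, $\operatorname{tr}V\to0$ and $\operatorname{tr}V^2\to\theta\pi^2$. Let $\epsilon_i(x)$ be the levels of $H+xV$, and form $G_0(\omega,x)$ and $p(\omega,x)$ with $\mathcal D(q)=\exp(i\pi\omega q+\theta\pi^2x^2q^2/2)$. Then, as distributions in $(E,\omega,\bar x,x)$,*

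$$\Big\langle\sum_i\dot\epsilon_i(\bar x)\dot\epsilon_i(\bar x+x)\,\delta\big(E-\epsilon_i(\bar x)\big)\,\delta\big(E+\omega-\epsilon_i(\bar x+x)\big)\Big\rangle\to\partial_x^2G_0 . \tag{7}$$

*The intra-level velocity correlator, defined as the $\omega$ integral of this limit, is*

$$c(x)=\partial_x^2\int d\omega\,\Big[G_0(\omega,x)-\frac{|\omega|}2\Big]=\frac12\,\partial_x^2\int d\omega\,\omega^2p(\omega,x). \tag{8}$$

*(d) If $V$ is a fixed $k\times k$ matrix padded with zeros, then (a) and (b) also hold for the Gaussian orthogonal, unitary and symplectic ensembles, normalized to the semicircle on $[-2,2]$.*

To define the kernels, fix $\eta>0$ with $2\eta\sup_N\|V\|<1$. In the strip $|\operatorname{Im}q|\le2\eta$ one has $|\mathcal D(q)|\ge\mathcal D(i\operatorname{Im}q)>0$. Hence $g=\mathcal D^{-\theta}$, with $g(0)=1$, is analytic and bounded there. Put

$$\int_{[\phi]}dq=\frac{1-e^{-i\phi}}{4\pi^2}\int_{\mathbb R+i\eta}dq+\frac{1-e^{i\phi}}{4\pi^2}\int_{\mathbb R-i\eta}dq, \tag{9}$$

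with both lines running from left to right. The unitary kernel is

$$\mathcal K_2(s,t)=\mathcal D(s)\int_{[\phi]}\frac{dq}{\mathcal D(q)(q-s)(q-t)}. \tag{10}$$

With $\nu(s)=\mathcal D(s)/\sqrt{1-s^2}$, the symplectic kernel is

$$\begin{aligned}\mathcal K_4(s,t)&=\frac{\nu(s)}4\int_{-1}^1ds'\operatorname{sgn}(s-s')\,\nu(s')R(s',t),\\ R(s,t)&=(s-t)\int_{[\phi]}\frac{(1-q^2)\,dq}{\mathcal D(q)^2(q-s)^2(q-t)^2}.\end{aligned} \tag{11}$$

In the orthogonal case let $\kappa(q)=\sqrt{1-q^2}\,\mathcal D(q)^{1/2}$, with cuts along the real rays $|q|\ge1$. Then

$$\begin{aligned}\mathcal K_1(s,t)&=-2\,\partial_s[\kappa(s)S(s,t)]\,\kappa(t),\qquad \mathcal L(s,t)=\tfrac12\,\partial_s[\kappa(s)J(s)]\,r(t),\\ S(s,t)&=\frac14\int_{[2\phi]}\frac{dq'}{\kappa(q')}\int_{-\infty}^{q'}\frac{dq}{\kappa(q)}\Big[\frac1{(q-s)(q'-t)}-\frac1{(q-t)(q'-s)}\Big],\\ J(s)&=\frac1{2\pi i}\sum_\pm\pm(1-e^{\mp i\phi})\int_{\mathbb R\pm i\eta}\frac{dq}{\kappa(q)(q-s)},\\ r(t)&=-\frac{\kappa(t)}\pi\int_{\mathbb R\setminus[-1,1]}\frac{dq}{\sqrt{q^2-1}\,\mathcal D(q)^{1/2}(q-t)}.\end{aligned} \tag{12}$$

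The inner integral in $S$ runs along the horizontal line through $q'$. The four kernels in (4) are bounded by $C(1-s^2)^{-1/2}$, so their Fredholm series converge and are entire in $\phi$.

We make four remarks before giving the proof.

(i) Let $\eta\to0$, replace $\phi$ by $\pi-\phi$, and conjugate by $\sqrt{\mathcal D}$. Then $-\mathcal K_2$ becomes the kernel of Ref. [3]. The unitary formula is due to those authors, as is the device of following a level by a $\phi$ integration. The new cases are $\beta=1$ and $\beta=4$.

(ii) Every sequence $V_N$ with bounded $\operatorname{tr}V$ and $\operatorname{tr}V^2$ satisfies (2) along a subsequence. The theorem thus covers strong scatterers, weak extended perturbations, and mixtures of the two.

(iii) The proof also gives the shifts of the eigenphases of a circular ensemble under $U\mapsto e^{iW/2}Ue^{iW/2}$ with $\|W\|<\pi$. In this case $\tan(W/2)$ takes the place of $V$ in (2).

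(iv) For $V=0$ and $\omega>0$, $Z$ generates the number of levels in an interval of length $\omega$. As a check, moving the contours to $|\operatorname{Im}q|\sim1/\omega$ gives $Z=1+\omega(e^{-i\phi}-1)+o(\omega)$ in all three cases. For $\beta=1$ the coefficient of $e^{-2i\phi}$ begins with $\pi^2\omega^3/36$, as linear level repulsion requires.

We begin the proof by transferring $Q$ to the circle. Let $\Sigma(U)$ be the sum of the eigenphases of a unitary matrix, taken in $[0,2\pi)$. For Hermitian $A$ put $\Theta_A=2\arctan A$. If $H-A$ is invertible, the number of its negative eigenvalues is given by the Maslov index formula

$$2\pi\,n_-(H-A)=\Sigma\big(e^{-i\Theta_A/2}e^{i\Theta_H}e^{-i\Theta_A/2}\big)-\operatorname{tr}\Theta_H+\operatorname{tr}\Theta_A. \tag{13}$$

It suffices to check this for complex Hermitian matrices. The right side lies in $2\pi\mathbb Z$. It is continuous where $H-A$ is invertible, because

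$$e^{i\Theta_H}-e^{i\Theta_A}=2i(1-iH)^{-1}(H-A)(1-iA)^{-1}.$$

The pairs $(H,A)$ with a given signature of $H-A$ form a connected set. This set contains diagonal pairs, for which (13) is immediate.

Apply (13) to $A_0=E\Delta$ and $A_1=(E+\omega)\Delta-V$, and put $W=\Theta_{A_0}-\Theta_{A_1}$. Under (1), $e^{i\Theta_H}$ belongs to the circular ensemble, whose law is preserved by the multiplications in (13). Therefore, almost surely,

$$2\pi Q=\operatorname{tr}W+\Sigma(U)-\Sigma(U'),\qquad U'=e^{iW/2}Ue^{iW/2}, \tag{14}$$

where $U$ and $U'$ are both circular. For large $N$ we have $\|W\|<\pi$ and $\tan(W/2)=(A_0-A_1)/(1+A_0A_1)$. Comparing traces of powers gives

$$\det\big(1-iq\tan(W/2)\big)\to\mathcal D(q). \tag{15}$$

For part (c), take instead $A_0=E\Delta-\bar xV$ and $A_1=(E+\omega)\Delta-(\bar x+x)V$. Since $\operatorname{tr}|V|^3\to0$, (15) then holds with the Gaussian $\mathcal D$ stated there. We shall prove (a) for the variable (14) and any sequence $W$ with $\|W\|<\pi$ that satisfies (15). For such a sequence, $\operatorname{tr}W$ and $\operatorname{tr}W^2$ are bounded.

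First we show that (a) implies (b) and (c). Lift the eigenphases of $e^{iyW/2}Ue^{iyW/2}$, $0\le y\le1$, to continuous ordered functions with $\vartheta_{j+N}=\vartheta_j+2\pi$. Let $\delta_j=N[\vartheta_j(1)-\vartheta_j(0)]/2\pi$. By (14), $Q$ is the net number of lifted phases that cross $0$ upwards.

At each $y$ the matrix is circular, so each velocity has the form $\psi^\dagger W\psi$ with $\psi$ a uniformly distributed unit vector. Hölder's inequality in $y$ gives

$$\frac1N\sum_{j=1}^N\langle\delta_j^4\rangle\le C\big[(\operatorname{tr}W)^4+(\operatorname{tr}W^2)^2\big]. \tag{16}$$

By rotation invariance, the expected number of phases that start more than $L$ spacings from $0$ and end on its other side is $N^{-1}\sum_j\langle(|\delta_j|-L)_+\rangle=O(L^{-3})$. The number that start within $L$ spacings has a second moment bounded uniformly in $N$ [10]. Hence $Q$ is uniformly integrable.

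Fejér's integral $\int_0^{2\pi}\frac{1-\cos n\phi}{1-\cos\phi}\frac{d\phi}{2\pi}=|n|$, applied to the limiting law, now gives $\frac12\langle|Q+m|\rangle\to G_m$. Also $\langle Q\rangle=\operatorname{tr}W/2\pi$ tends to a constant minus $\omega$. Thus $\langle(Q+m)_+\rangle$ tends to $G_m$ plus an affine function of $\omega$.

The number $(Q+m)_+$ counts the indices $i$ with $\epsilon_i\le E$ and $\epsilon'_{i+m}>E+\omega$. The ends of the spectrum cause an error of at most $|m|$, on an event of vanishing probability. So the mean counting measure of the pairs $(\epsilon_i,\epsilon'_{i+m})$ converges on every such quadrant, and differentiation gives (5).

Replacing $W$ by $W-2\pi\omega/N$ multiplies $\mathcal D$ by $e^{i\pi\omega q}$ and turns $\langle Q_+\rangle$ into $N^{-1}\sum_j\langle(\delta_j-\omega)_+\rangle$. Starting from $\omega=0$, we see from (16) that $p_0$ is the limiting law of $\delta_j$, averaged over $j$. It is therefore a probability measure with a finite fourth moment. Since $|G_m-G_0|\le|m|/2$, the convex functions $G_m$ have the same slopes at infinity, and every $p_m$ has mass one.

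In (c), $Q_+$ counts the $i$ with $\epsilon_i(\bar x)\le E$ and $\epsilon_i(\bar x')>E+\omega$, where $\bar x'=\bar x+x$. The left side of (7) is therefore $-\partial_{\bar x}\partial_{\bar x'}\langle Q_+\rangle$. By (16), $\langle Q_+\rangle$ is locally bounded uniformly in $N$, and it tends to $G_0-\omega/2$. This proves (7). Equation (8) follows because $p$ has mean zero and finite variance.

We now turn to (a). As in the calculation of Calogero–Sutherland correlators [11], we expand in the Jack Laurent polynomials $P_\lambda$ with parameter $1/\theta$. They are indexed by integers $\lambda_1\ge\dots\ge\lambda_N$ and form an orthogonal basis of symmetric functions for the circular ensemble. The normalized functions $\varphi_\lambda=P_\lambda/P_\lambda(1,\dots,1)$ are spherical functions [12]. Averaging $\varphi_\lambda(U')$ over the eigenvectors of $U$ therefore gives $\varphi_\lambda(U)\varphi_\lambda(e^{iW})$.

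Put $a=\phi/2\pi\in(0,1)$ and expand $e^{-ia\Sigma}$ in $L^2$. Equation (14) yields

$$\langle e^{i\phi Q}\rangle=e^{ia\operatorname{tr}W}\sum_\lambda M_N(\lambda)\,\varphi_\lambda(e^{iW}),\qquad M_N(\lambda)=\frac{|\langle e^{ia\Sigma}P_\lambda\rangle|^2}{\langle|P_\lambda|^2\rangle}, \tag{17}$$

where $\sum_\lambda M_N(\lambda)=1$. The numerator is given by Kadell's integral, and the norms are known [13]. With $\ell_j=\lambda_j+a+\theta(N+1-2j)/2$ and $\ell_{ij}=\ell_i-\ell_j$, the result is

$$M_N(\lambda)\propto\prod_{i<j}\frac{\Gamma(\ell_{ij}+1)\Gamma(\ell_{ij}+\theta)}{\Gamma(\ell_{ij})\Gamma(\ell_{ij}+1-\theta)}\;\prod_j\prod_\pm\Gamma\Big(1+\frac{\theta(N-1)}2\pm\ell_j\Big)^{-2}. \tag{18}$$

This is one of Olshanski's $zw$-measures [14].

The next step replaces the spherical function in (17) by a product. Let $q_j=2\ell_j/(\theta N)$ and $q_j^0=(N+1-2j)/N$. We claim that both of the following limits exist and are equal:

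$$\lim\,\langle e^{i\phi Q}\rangle=\lim Z_N,\qquad Z_N=\sum_\lambda M_N(\lambda)\prod_{j=1}^N\frac{g(q_j)}{g(q_j^0)}. \tag{19}$$

We use Theorems 1.1 and 1.2 of Okounkov and Olshanski [15]. Suppose that, for each $k$, $\varphi_{\lambda(N)}(y_1,\dots,y_k,1,\dots,1)$ converges uniformly on the torus. Let $\lambda^\pm$ be the partitions formed by the positive and negative parts of $\lambda(N)$. Then their row lengths, column lengths and sizes, divided by $N$, have finite limits, which we write as $\xi_l^\pm$, $\zeta_l^\pm$ and $\gamma^\pm+\sum_l(\xi_l^\pm+\zeta_l^\pm)$. The limit function is $\prod_j\Phi(y_j)$, where

$$\Phi(y)=\prod_\pm e^{\gamma^\pm(y^{\pm1}-1)}\prod_l\frac{1+\zeta_l^\pm(y^{\pm1}-1)}{[1-\xi_l^\pm(y^{\pm1}-1)/\theta]^\theta}.$$

Moreover, the Taylor coefficients at $(1,\dots,1)$ converge.

The measures $M_N$ are coherent [14]: setting $y_N=1$ in $\sum_\lambda M_N\varphi_\lambda$ gives the same sum for $N-1$. This can also be read off from (17). If the last row and column of $V$ vanish, then $n_-(H)-n_-(H+V)$ depends only on the Schur complement of $H_{NN}$. That matrix is again Lorentzian, since (1) is preserved by inversion and by taking corners [9].

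The branching coefficients of the $\varphi_\lambda$ are nonnegative and sum to one. Coherence therefore makes the $M_N$ the marginals of a Markov chain $\lambda(N)$. By reverse martingale convergence, the conditional law of $\lambda(k)$ given $\lambda(N)$ converges almost surely in total variation. The hypothesis of Ref. [15] thus holds for almost every path. Fix such a path.

For smooth $f$, the sum $\sum_j[f(q_j)-f(q_j^0)]$ tends to

$$\begin{aligned}\Lambda[f]={}&\frac a\theta[f(1)-f(-1)]+\sum_\pm\Big\{\pm\frac{2\gamma^\pm}\theta f'(\pm1)\\&+\sum_l\Big[f\Big(\pm1\pm\frac{2\xi_l^\pm}\theta\Big)-f(\pm1)\Big]+\frac1\theta\sum_l\big[f(\pm1)-f(\pm1\mp2\zeta_l^\pm)\big]\Big\}.\end{aligned}$$

Indeed, the shift by $a$ gives the first term. A box in row $i$ and column $l$ of $\lambda^\pm$ contributes $\pm\frac2{\theta N}f'\big(\pm[1+2(l/\theta-i)/N]\big)+O(N^{-2})$. The first $K$ rows and columns give Riemann sums. For all other boxes the argument is within $O(1/K)$ of $\pm1$.

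Substitution shows that $\exp\Lambda[f]=e^{iaw}\Phi(e^{iw})$ when $f(q)=-\theta\log(1-iq\tan\frac w2)$ and $|w|<\pi$. The functional $\Lambda$ is continuous in the $C^1$ norm on a compact interval. Denoting the eigenvalues of $W$ by $w_j$, we obtain from (15)

$$\lim\,e^{ia\operatorname{tr}W}\prod_j\Phi(e^{iw_j})=e^{\Lambda[\log g]}=\lim\prod_j\frac{g(q_j)}{g(q_j^0)}. \tag{20}$$

Since $W$ may have full rank, we must still show that $\varphi_{\lambda(N)}(e^{iyW})-\prod_j\Phi(e^{iyw_j})\to0$ at $y=1$. By passing to subsequences we may assume that all $\operatorname{tr}W^k$ converge. Both terms are characteristic functions in $y$, because $\varphi_\lambda$ and $\Phi$ have nonnegative Laurent coefficients.

In either term, the coefficient of $y^d$ is a linear combination of products $\prod_i\operatorname{tr}W^{d_i}$ with $\sum d_i=d$. The weights are determined by the case of at most $d$ nonzero $w_j$. By Ref. [15], the two sequences of laws therefore have the same limiting moments. The second term is analytic and uniformly bounded in a fixed disc around $y=0$, so these moments determine a unique law. The method of moments now shows that the difference tends to zero.

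It remains to average over the path. We have $|\varphi_\lambda|\le1$. The $q_j$ are at least $2/N$ apart, so the $k$th smallest $|q_j|$ is at least $(k-1)/N$, while the $k$th smallest $|q_j^0|$ is at most $k/N$. On the real axis $|\mathcal D|$ is a nondecreasing function of $|q|$. The product in (19) is thus bounded by $|\mathcal D(1)|^\theta$, and dominated convergence proves (19). In evaluating $\lim Z_N$ we may now take $N$ even.

The evaluation uses four elementary tools. The first is Cauchy's determinant, in the form

$$\frac{\prod_{i<j}(y_j-y_i)}{\prod_{j=1}^n\Gamma(y_j)\Gamma(n+1-y_j)}=C_n\det\Big[\frac{\sin\pi y_j}{y_j-k}\Big]_{j,k=1}^n . \tag{21}$$

The second is a summation formula. Let $F$ be meromorphic in $|\operatorname{Im}z|\le Y$, with at most double poles, all at integers, and let $F=O(z^{-2})$ away from the integers. Write $F_{-2}(m)$ for the coefficient of $(z-m)^{-2}$. For real noninteger $\alpha$ and $\tau=\pi^{-1}\sin\pi\alpha$,

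$$\tau^2\sum_{m\in\mathbb Z}F(\alpha+m)=\sum_{m\in\mathbb Z}F_{-2}(m)+\int_{[2\pi\alpha]}F\,dz+O\Big(e^{-2\pi Y}\int_{\operatorname{Im}z=\pm Y}|F|\Big). \tag{22}$$

Here the lines in (9) are placed at height $\pm Y$. To prove this, integrate $\pi[\cot\pi(z-\alpha)+\cot\pi\alpha]F(z)$ around the strip. The factor multiplying $F$ vanishes at the integers, with derivative $-\tau^{-2}$. On the two lines, $\cot\pi(z-\alpha)=\mp i+O(e^{-2\pi Y})$. We shall always take $Y=\eta n/2$ with $n=N$ or $2N$, so the error is exponentially small.

The third tool passes from matrices to kernels. Let $n\times n$ matrices satisfy

$$|K_{jk}|\le\frac C{\sqrt{j(n+1-j)}},\qquad \frac n2K_{jk}\to\mathcal K(s,t) \tag{23}$$

whenever $2j/n-1\to s$ and $2k/n-1\to t$ in $(-1,1)$. Then $\det(1+K)\to\det(1+\mathcal K)$, by expansion in principal minors, Hadamard's inequality and dominated convergence. The limit in (23) may also depend on the parity of $j$ alone, or of $k$ alone. Since the minors are multilinear, the conclusion then holds with the average of the two limits.

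The fourth tool consists of a matrix and a function. Let $\varepsilon$ be the antisymmetric matrix whose entry $\varepsilon_{mm'}$ for $m<m'$ is $1$ if $m$ is odd and $m'$ is even, and $0$ otherwise. On $\{1,\dots,n\}$ with $n$ even,

$$\operatorname{Pf}\varepsilon=1,\qquad(\varepsilon^{-1}f)_j=f_{j-1}-f_{j+1},\qquad f_0=f_{n+1}=0. \tag{24}$$

Also put

$$h_n(z)=\frac n4\,\frac{\Gamma(\frac z2)\Gamma(\frac{n+1-z}2)}{\Gamma(\frac{z+1}2)\Gamma(\frac{n+2-z}2)},\qquad\text{so that}\qquad h_n(z)h_n(z+1)=\frac{n^2}{4z(n-z)}. \tag{25}$$

With $q=(2z-n-1)/n$, Stirling's formula and the reflection formula give the following properties.

- $h_n\sqrt{1-q^2}\to1$ uniformly on $\mathbb R\pm i\eta$ and on compact subsets of $(-1,1)$.
- For $1\le j\le n$, $h_n(j)$ is comparable to $n/\sqrt{j(n+1-j)}$.
- The poles are simple and lie at $z=0,-2,\dots$ and $z=n+1,n+3,\dots$. Away from them, $h_n=O(1/z)$ for fixed $n$.
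- The residues have the sign of $-q$ and are bounded by $C(q^2-1)^{-1/2}$. For fixed $|q|>1$ they tend to $-\frac2\pi\operatorname{sgn}(q)(q^2-1)^{-1/2}$.

In each class we shall write $Z_N=C_NP_N[\mathcal D]$ with $C_N$ independent of $\mathcal D$. Since $Z_N=1$ for $\mathcal D\equiv1$, we have $Z_N=P_N[\mathcal D]/P_N[1]$. For $\mathcal D\equiv1$ the functions $\mathcal K_2$, $R$, $S$ and $J$ vanish, as one sees by closing each contour away from the real axis. The limits found below then give $P_N[1]\to1$ for $\beta=2$ and $P_N[1]^2\to1$ otherwise, so $C_N$ need not be computed.

For $\beta=2$, use the variables $z_j=\ell_j+(N+1)/2\in a+\mathbb Z$. By (18) and (21), $M_N\propto\det[(z_j-k)^{-1}]^2$. The Cauchy–Binet formula reduces the sum in (19) to the determinant of

$$\tau^2\sum_{z\in a+\mathbb Z}\frac{g(q)}{(z-j)(z-k)},\qquad q=\frac{2z-N-1}N.$$

Apply (22) with $\alpha=a$. The double poles give the diagonal matrix of the values $g(q_j^0)$. Dividing by it leaves $P_N=\det(1+K)$, where $K$ satisfies (23) with kernel (10). This proves the unitary case.

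For $\beta=4$ and $\beta=1$, (18) is a discrete symplectic or orthogonal ensemble, of the type studied by Borodin and Strahov [16]. We use de Bruijn's Pfaffian identities [17] and then reduce to scalar kernels, in the spirit of Tracy and Widom [18].

For $\beta=4$ put $z_j=\ell_j+N\in a+\mathbb Z$, so that $q=z/N-1$. The pair factor in (18) is $\ell_{ij}^2(\ell_{ij}^2-1)$. Its product is the Vandermonde determinant of the $2N$ points $z_j,z_j+1$. Equation (21) with $n=2N$ gives

$$M_N\propto\prod_jz_j(2N-z_j)\;\det\Big[\frac1{z_j-k},\ \frac1{z_j+1-k}\Big]_{j\le N,\ k\le2N}.$$

This expression vanishes if two of the $z_j$ differ by one, so we may sum over all $N$-point subsets of $a+\mathbb Z$. With $b(z)=z(2N-z)g(q)$, de Bruijn's identity gives the Pfaffian of

$$B_{jk}=\tau^2\sum_{z\in a+\mathbb Z}\frac{(j-k)\,b(z)}{(z-j)(z+1-j)(z-k)(z+1-k)}.$$

Double poles occur only for $|j-k|=1$. By (22), $B=T+R^N$, where $T$ is antisymmetric and tridiagonal with $T_{j,j+1}=b(j)$, and $R^N_{jk}\to R(s,t)$ uniformly. Now $\operatorname{Pf}T=\prod_jb(2j-1)$ is a constant times $\prod_jg(q_j^0)$. We may therefore take $P_N=\operatorname{Pf}B/\operatorname{Pf}T$, so that $P_N^2=\det(1+T^{-1}R^N)$.

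To invert $T$, define $d_1=1/\mathcal D(-1)$ and $d_jd_{j+1}=g(j/N-1)$. Summing the increments $\log d_{j+2}-\log d_j$ shows that $d_j\,\mathcal D(j/N-1)=1+O(1/N)$. Let $\Omega$ be the diagonal matrix with entries $h_{2N}(j)/(Nd_j)$. Equations (24) and (25) give $T^{-1}=-\Omega\varepsilon\Omega$, and $N\Omega_{jj}\to\nu(s)$.

Hence $K=T^{-1}R^N$ obeys the bound in (23). Its limits for odd and even $j$ are, respectively,

$$-\frac{\nu(s)}2\int_s^1\nu(s')R(s',t)\,ds'\qquad\text{and}\qquad\frac{\nu(s)}2\int_{-1}^s\nu(s')R(s',t)\,ds'.$$

Their average is $\mathcal K_4$, and so

$$Z^2=\det(1+\mathcal K_4). \tag{26}$$

For $\beta=1$ put $z_j=2\ell_j+(N+1)/2$, so that $q=(2z-N-1)/N$. Let $\alpha=2a$, and assume for now that $\phi\ne\pi$. In increasing order, the $z_j$ are $\alpha+m_1,\dots,\alpha+m_N$, where the integers $m_i$ are alternately odd and even and $m_1$ is odd.

For any increasing sequence of integers, $\operatorname{Pf}[\varepsilon_{m_im_j}]$ is the indicator of this pattern. Indeed, an even $m_1$ gives a zero row, and neighbours of equal parity give equal rows.

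The pair factor in (18) is now $\ell_{ij}$. The duplication formula and (21) give

$$M_N\propto\prod_jh_N(z_j)\,\det[(z_j-k)^{-1}].$$

Put $u(z)=h_N(z)g(q)$ and $f_j(z)=u(z)/(z-j)$. De Bruijn's identity allows us to take

$$P_N=\frac{\operatorname{Pf}B}{\prod_{j=1}^Nu(j)},\qquad B_{jk}=\tau^2\sum_{m,m'\in\mathbb Z}\varepsilon_{mm'}f_j(\alpha+m)f_k(\alpha+m'). \tag{27}$$

To evaluate the double sum, write

$$\varepsilon_{mm'}=\tfrac12\operatorname{sgn}(m'-m)\,\mathbf 1_{m'-m\text{ odd}}+\tfrac14\big[(-1)^{m'}-(-1)^m\big]. \tag{28}$$

The first part contributes $\tau^2\sum_mF_{jk}(\alpha+m)$, where

$$F_{jk}(z)=\frac12\sum_{l\ge0}\big[f_j(z-1-2l)f_k(z)-f_k(z-1-2l)f_j(z)\big].$$

Formula (22) applies to this function.

The second part of (28) factorizes into single sums. Let $\rho_{jm}$ be the residue of $f_j$ at $m$, and set

$$\rho_j=\sum_m\rho_{jm},\qquad\rho_j'=\sum_m(-1)^{m+1}\rho_{jm},\qquad I_j^\pm=\int_{\mathbb R\pm iY}f_j\,dz.$$

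The residue theorem gives $\rho_j=\frac i{2\pi}(I_j^+-I_j^-)$. Use (22) for the plain sum, and integrate $f_j(z)/\sin\pi(z-\alpha)$ around the strip for the alternating one. Up to exponentially small errors,

$$\tau\sum_mf_j(\alpha+m)=\rho_j+J_j^N,\qquad\tau\sum_m(-1)^{m+1}f_j(\alpha+m)=\rho_j',$$

where $J_j^N=\frac1{2\pi i}\sum_\pm\pm(1-e^{\mp i\phi})I_j^\pm$.

By (28), the double poles of $F_{jk}$ and the term $\frac14(\rho_j'\rho_k-\rho_j\rho_k')$ recombine into $\sum_{m,m'}\varepsilon_{mm'}\rho_{jm}\rho_{km'}$. A nonzero term of this sum requires an odd pole to the left of an even one. But the poles of $h_N$ to the left of $[1,N]$ are all even, and those to the right are all odd. Only $m=j$, $m'=k$ can contribute. Therefore

$$B_{jk}=u(j)u(k)\,\varepsilon_{jk}+S^N_{jk}+\tfrac14(\rho_j'J_k^N-J_j^N\rho_k'), \tag{29}$$

where $S^N_{jk}=\int_{[2\phi]}F_{jk}\,dz$ up to an exponentially small error.

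On the contours, $u\to1/\kappa$, and the sum over $l$ is a Riemann sum dominated by $C(1+|q|)^{-2}$. Regard the contour integrals defining $S^N$ and $J^N$ as functions of $s=(2j-N-1)/N$ and $t=(2k-N-1)/N$. They converge to $S$ and $J$ uniformly in a complex neighbourhood of $[-1,1]$, so their derivatives converge too.

Next consider $r_j=\rho_j'/u(j)$. The residues of $h_N(z)/(z-j)$ sum to zero, and those outside $[1,N]$ are all negative. Their absolute values therefore add up to $h_N(j)$, which shows that $r_j$ is uniformly bounded. The asymptotics of the residues, which are spaced by two, give

$$r_j-(-1)^{j+1}\to r(s),\qquad -1<s<1. \tag{30}$$

Set $X_{jk}=\varepsilon_{jk}+S^N_{jk}/[u(j)u(k)]$ and $v_j=J_j^N/[4u(j)]$. By (29), $P_N=\operatorname{Pf}(X+rv^T-vr^T)$. For any antisymmetric $X$ of even order, this Pfaffian times $\operatorname{Pf}X$ equals $\det(X-vr^T)$. Indeed, for invertible $X$ both expressions are $(1-r^TX^{-1}v)\det X$. Hence

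$$P_N^2\,\det(\varepsilon^{-1}X)=\det\big(\varepsilon^{-1}X-\varepsilon^{-1}v\,r^T\big)^2. \tag{31}$$

The function $1/h_N$ vanishes at $0$ and $N+1$, in agreement with the boundary convention in (24). By (25),

$$\frac1{h_N(j-1)}-\frac1{h_N(j+1)}=\frac{4(2j-N-1)}{N^2}\,h_N(j).$$

Consequently $\varepsilon^{-1}X-1$ and $\varepsilon^{-1}v\,r^T$ obey the bound in (23). In the interior, $\frac N2\varepsilon^{-1}$ acts in the limit as $-2\partial_s$. Thus $\varepsilon^{-1}X-1$ has the limiting kernel $\mathcal K_1$. The alternating term in (30) disappears on averaging over the parity of the column, and $-\varepsilon^{-1}v\,r^T$ then has the limiting kernel $\mathcal L$. Equation (31) becomes

$$Z^2\det(1+\mathcal K_1)=\det(1+\mathcal K_1+\mathcal L)^2. \tag{32}$$

We still have to fix the signs in (26) and (32). Since $Q$ is tight, $Z$ is a characteristic function, and both identities extend by continuity to all real $\phi$. The determinants equal $1$ at $\phi=0$, so (4) holds there and nearby with principal roots. A characteristic function that is analytic near the origin is analytic along the whole real axis [19]. This proves (a), and with it (b) and (c).

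For (d) we compare the Gaussian and Lorentzian ensembles by separating near and distant levels, as in Ref. [20]. After a rotation we may assume that the nonzero block $V_0$ of $V$ is invertible, of size $k$. Put $E'=E+\omega$. By the inertia formula for Schur complements, $Q$ is determined by the number of levels of $H$ between $E$ and $E'$ and by the signature of

$$V_0^{-1}+\frac1\pi\sum_j\frac{N\psi_j\psi_j^\dagger}{\epsilon_j-E'}. \tag{33}$$

Here $\psi_j$ consists of the first $k$ components of the $j$th eigenvector. In both ensembles the eigenvectors are Haar distributed and independent of the levels, and the levels converge locally to the same sine process [13]. For $|\epsilon_j|\le L$ the vectors $\sqrt N\psi_j$ become independent Gaussians.

Given the levels, the part of the sum with $|\epsilon_j|>L$ has mean equal to the identity times $\sum(\epsilon_j-E')^{-1}$. Its entries have variance $O\big(\sum(\epsilon_j-E')^{-2}\big)$. In both ensembles, the number of levels between $0$ and $\pm y$ differs from its macroscopic approximation by $O(\log(2+y))$ in mean square [10, Theorems 1 and 7]. That approximation is symmetric and has bounded density. Summation by parts shows that the conditional mean and variance tend to zero in $L^1$ as $L\to\infty$, uniformly in $N$.

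The matrix (33) and the level count therefore have the same joint limit in the two ensembles. The limiting matrix is almost surely invertible, since its determinant is a nonzero polynomial in any $k$ of the Gaussian vectors. Hence $Q$ has the same limiting law. It is uniformly integrable because $|Q|$ is at most $k$ plus the level count. The deduction of (b) from (a) applies as before, and the proof is complete.

We close with the limits of the argument. For perturbations of unbounded rank, including the velocity correlator, the result is proved in the Lorentzian and circular models. Its validity for other ensembles is a universality statement, which we have established only in case (d). The expansion (17) also requires $V$ to have the symmetry of $H$, so crossovers between Dyson classes are not covered.
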